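\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cond}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}

\title{An Elementary Proof of Convergence for\\ Quasi-stationary Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pollock, Fearnhead, Johansen and Roberts which underlies quasi-stationary Monte Carlo: Brownian motion, killed at a rate built from a target density and conditioned on survival, converges to that density in $L^1$ and pointwise. Earlier proofs invoke limit theorems for general Markov processes. The proof given here uses only It\^o's formula, optional stopping and basic properties of the Brownian bridge. Stopping the bridge shows that the ratio of the un-normalised density to the target is bounded, and expanding a square shows that this ratio becomes flat. The tail and boundedness conditions of the original statement are not needed, and the pointwise convergence is uniform.

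\medskip\noindent
\emph{Keywords:} Brownian bridge; Killed Brownian motion; Optional stopping; Quasi-stationarity.
\end{abstract}

\section{Introduction}\label{s:intro}

Bayesian inference for large data sets is hampered by the cost of evaluating a full likelihood at every step of a simulation. The ScaLE algorithm of \citet{pfjr} avoids this cost by representing the posterior as the long-run law of a killed Brownian motion conditioned to be alive, since the killing can be simulated from small sub-samples of the data. The representation is justified by Theorem~1 of that paper. Three routes to this theorem are available in the literature, through `drift conditions', `$R$-theory' and `heat kernel asymptotics'. Each depends on a substantial general theory, and we take them in turn.

The original proof \citep[Appendix A]{pfjr} passes to the Langevin diffusion whose invariant density is proportional to the square of the target. It verifies irreducibility, petiteness and a drift inequality, and then applies the subgeometric ergodic theory of \citet[Corollary 6]{fr}. The drift inequality requires a condition on the tails of the target.

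\citet{wkrs}, which is the closest earlier work, removed the tail condition and proved convergence in total variation for a class of killed reversible diffusions. They show that the target is $\lambda$-invariant using the self-adjoint generator of the killed process, and obtain convergence from Tweedie's $R$-theory \citep{tt}. Other general results give rates of convergence, but under Lyapunov or compactness hypotheses which the theorem does not make \citep{cv,ks}.

A third proof can be assembled from results on heat kernels. The kernel of a Schr\"odinger semigroup, suitably rescaled, converges pointwise to a product of ground states. This goes back to \citet{ck}, and \citet{simon} derived it from the spectral theorem and elliptic regularity; see also \citet{klvw}. To pass to $L^1$ one can dominate the kernel by the ground state, which is done using the parabolic Harnack inequality. Both ingredients appear in \citet[Theorem 1.3 and (2.12)]{pinchover}.

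The proof given here keeps the idea of domination from the third route, but requires none of these theories. It rests on two short calculations. The first obtains the domination by stopping a Brownian bridge when it comes within unit distance of its end point. The second expresses the decrease of a squared $L^2$ norm as a weighted mean square difference. As the norm is bounded below, this difference must tend to zero, and the theorem follows. No auxiliary diffusion is constructed, and there is no need to establish recurrence, the simplicity of an eigenvalue or the existence of a limit for the rescaled survival probability.

Both calculations have antecedents. The bound produced by the first is the known estimate (2.12) of \citet{pinchover}, and the stopping argument is the usual probabilistic form of the maximum principle. The second is the standard formula for the Dirichlet form of a reversible kernel. The observation that, for a positive kernel, a small Dirichlet form forces a function to be nearly constant in probability is the idea behind the weak spectral gap property of \citet{kusuoka} and \citet{aida}; see also \citet{rw}. The contribution of this paper is to show that these elementary devices suffice for the whole theorem.

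Section~\ref{s:qsmc} states the result and Section~\ref{s:kbm} records the textbook facts which are used. The proof is given in full in Appendix~\ref{a:proof}, and Appendix~\ref{a:bounded} shows that the target is automatically bounded.

\section{Convergence to Quasi-stationarity}\label{s:qsmc}

Let $\pi$ be a positive, twice continuously differentiable probability density on $\R^d$. This is the regularity implicit in the definition by \citet{pfjr} of the function
\[
\phi(x):=\frac{\|\nabla\log\pi(x)\|^2+\Delta\log\pi(x)}{2}=\frac{\Delta\pi(x)}{2\pi(x)} .
\]
One assumption is needed in order to turn $\phi$ into a killing rate.

\begin{cond}\label{c:phi}
The function $\phi$ has a finite lower bound $\Phi$ on $\R^d$.
\end{cond}

\noindent Let $X$ be standard Brownian motion in $\R^d$ started from a point $x_0$, and kill it at rate $\kappa:=\phi-\Phi\ge0$. Thus the killing time $\zeta$ satisfies $\PP(\zeta>t\mid X)=\exp\{-\int_0^t\kappa(X_s)\ud s\}$. For $t>0$ the law of $X_t$ given $\zeta>t$ has a continuous density (see Section~\ref{s:kbm}), which we denote by $\mu_t$.

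\begin{theorem}\label{t:main}
If Condition~\ref{c:phi} holds then, for every $x_0\in\R^d$, as $t\to\infty$,
\[
\int|\mu_t(y)-\pi(y)|\ud y\to0
\qquad\text{and}\qquad
\sup_{y\in\R^d}|\mu_t(y)-\pi(y)|\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:proof}.
\end{proof}

\noindent This contains Theorem~1 of \citet{pfjr}, which asserts $L^1$ and pointwise convergence under two further hypotheses: that $\pi$ is bounded, and that $\pi^2$ satisfies a tail condition.

\section{Representing Killed Brownian Motion}\label{s:kbm}

\subsection{Brownian Bridges}

Write $g_t$ for the $\mathrm{N}(0,tI_d)$ density, $\E_x$ for expectation under Brownian motion started from $x$, and $\E^t_{x,y}$ for expectation under the Brownian bridge from $x$ to $y$ over $[0,t]$. We use three standard properties of the bridge (for background, see \citealp{ry}).
\begin{enumerate}
\item[(i)] Its time reversal is the bridge from $y$ to $x$.
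\item[(ii)] For $0<s<t$ its position $X_s$ has density $z\mapsto g_s(z-x)g_{t-s}(y-z)/g_t(y-x)$. Given this position, the paths before and after time $s$ are independent bridges.
\item[(iii)] If $\tau$ is a stopping time and $F\ge0$ is $\mathcal{F}_\tau$-measurable, then
\begin{equation}\label{e:bridge}
g_t(y-x)\,\E^t_{x,y}[F;\,\tau<t]=\E_x[F\,g_{t-\tau}(y-X_\tau);\,\tau<t].
\end{equation}
\end{enumerate}
For a constant time $\tau=s<t$, (\ref{e:bridge}) is the usual definition of the bridge. For general $\tau$, apply that case to $F\mathbf{1}_{\{\tau\le s\}}$, use optional stopping for the bounded martingale $(g_{t-r}(y-X_r))_{r\le s}$, and let $s\uparrow t$.

\subsection{The Conditioned Density}

Define the path weight and its kernel by
\[
W_t:=\exp\Big\{-\int_0^t\phi(X_s)\ud s\Big\},
\qquad
k_t(x,y):=g_t(y-x)\,\E^t_{x,y}[W_t].
\]
As $\phi$ and the paths are continuous, $0<W_t\le e^{-\Phi t}$. Together with (i) and (ii) this gives, for all $x,y\in\R^d$ and $s,t>0$,
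\begin{gather}
0<k_t(x,y)=k_t(y,x)\le e^{-\Phi t}g_t(y-x),\label{e:sym}\\
k_{s+t}(x,y)=\int k_s(x,z)\,k_t(z,y)\ud z.\label{e:ck}
\end{gather}
The bridge from $x$ to $y$ is a straight line plus a bridge from $0$ to $0$, so $k_t$ is continuous by bounded convergence. Finally, $\PP(\zeta>t\mid X)=e^{\Phi t}W_t$, and so $\PP(X_t\in\mathrm{d}y,\,\zeta>t)=e^{\Phi t}k_t(x_0,y)\ud y$. Hence
\begin{equation}\label{e:mu}
\mu_t=\frac{f_t}{m_t},
\qquad\text{where}\quad f_t(y):=k_t(x_0,y),\quad m_t:=\int f_t(y)\ud y .
\end{equation}
In particular $\mu_t$ does not depend on the choice of lower bound, and from now on we take $\Phi\le0$.

\section{Conclusions}\label{s:conc}

The convergence theorem behind ScaLE follows from a few properties of the kernel $k_t$: it is symmetric and positive, it leaves $\pi$ invariant, and it is dominated by a Gaussian kernel. Continuity of the paths supplies the only control of the tails that is required, which is why heavy-tailed and light-tailed targets need no separate treatment.

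The argument is confined to Brownian motion, as in the original theorem, and no rate of convergence is claimed. For diffusions with drift, and for rates in the presence of a spectral gap, the reader is referred to \citet{wkrs}.

\appendix

\section{Proof of Theorem~\ref{t:main}}\label{a:proof}

We use the fact that $\|\pi\|_\infty<\infty$. This is a hypothesis of the original theorem, and Appendix~\ref{a:bounded} deduces it from Condition~\ref{c:phi}.

\begin{proof}[Proof (Theorem~\ref{t:main})]
\emph{Step 1: the target is invariant.} Since $\frac12\Delta\pi=\phi\pi$, It\^o's formula shows that $M_t:=W_t\,\pi(X_t)$ is a local martingale. It is bounded on bounded time intervals, and so is a martingale. Taking expectations,
\begin{equation}\label{e:inv}
\int k_t(x,y)\,\pi(y)\ud y=\pi(x)\qquad(x\in\R^d,\ t>0).
\end{equation}

\medskip\noindent
\emph{Step 2: the ratio $u_t:=f_t/\pi$ is bounded.} Let $\tau:=\inf\{s\ge0:\|X_s-x_0\|\le1\}$. On $\{\tau<1\}$, either $\tau=0$ or $\|X_\tau-x_0\|=1$. Now $g_1$ is bounded, and for $\|z\|=1$ the value $g_s(z)=g_1(0)s^{-d/2}e^{-1/(2s)}$ is bounded over $s>0$. Also $\pi$ has a positive minimum on the closed unit ball about $x_0$. There is therefore a constant $c$, not depending on the path or its starting point, such that
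\[
g_{1-\tau}(x_0-X_\tau)\le c\,\pi(X_\tau)\qquad\text{on }\{\tau<1\}.
\]
A bridge which ends at $x_0$ at time $1$ has $\tau<1$ and $W_1\le e^{-\Phi}W_\tau$. Set $C:=ce^{-\Phi}$. By symmetry, (\ref{e:bridge}) and optional stopping, for every $y$,
\begin{align*}
f_1(y)=k_1(y,x_0)
&\le e^{-\Phi}g_1(x_0-y)\,\E^1_{y,x_0}[W_\tau;\,\tau<1]\\
&=e^{-\Phi}\,\E_y[W_\tau\,g_{1-\tau}(x_0-X_\tau);\,\tau<1]
\;\le\; C\,\E_y[M_{\tau\wedge1}]=C\pi(y).
\end{align*}
For $t>1$, (\ref{e:sym}), (\ref{e:ck}) and (\ref{e:inv}) then give $f_t(y)=\int k_{t-1}(y,z)f_1(z)\ud z\le C\pi(y)$. Thus $0\le u_t\le C$ for all $t\ge1$.

\medskip\noindent
\emph{Step 3: the ratio becomes flat.} Let $Y$ and $Z$ be independent with density $\pi$. For $t\ge1$ set $D_t:=u_t(Y)-u_t(Z)$, so that $|D_t|\le C$. For $s>0$, expanding the square and using symmetry,
\begin{align}
\tfrac12\,\E\big[k_{2s}(Y,Z)\,D_t^2\big]
&=\iint\frac{f_t(y)^2}{\pi(y)}\,k_{2s}(y,z)\,\pi(z)\ud z\ud y
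-\iint f_t(y)\,k_{2s}(y,z)\,f_t(z)\ud z\ud y\nonumber\\
&=\|f_t\|_2^2-\|f_{t+s}\|_2^2.\label{e:energy}
\end{align}
Both double integrals are finite because $u_t$ and $k_{2s}$ are bounded. The first is evaluated by (\ref{e:inv}). The second is evaluated by writing $k_{2s}(y,z)=\int k_s(y,w)k_s(z,w)\ud w$ and applying (\ref{e:ck}) in $y$ and in $z$.

By (\ref{e:energy}), $\|f_t\|_2^2$ is non-increasing on $[1,\infty)$, and so has a finite limit. Taking $s=1$, it follows that $k_2(Y,Z)D_t^2\to0$ in mean, and hence in probability. The factor $k_2(Y,Z)$ is strictly positive and does not depend on $t$, so $D_t\to0$ in probability. As $|D_t|\le C$, we obtain $\E|D_t|\to0$. Since $m_t=\E[u_t(Z)]$, Jensen's inequality gives
\begin{equation}\label{e:l1}
\varepsilon_t:=\|f_t-m_t\pi\|_1=\E\big|u_t(Y)-m_t\big|\le\E|D_t|\to0 .
\end{equation}

\medskip\noindent
\emph{Step 4: smoothing and normalising.} By (\ref{e:sym}), (\ref{e:ck}) and (\ref{e:inv}), for every $y$,
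\[
f_{t+1}(y)-m_t\pi(y)=\int k_1(y,z)\,\big(f_t(z)-m_t\pi(z)\big)\ud z .
\]
The bound in (\ref{e:sym}) gives both $k_1\le e^{-\Phi}$ and $\int k_1(y,z)\ud y\le e^{-\Phi}$. Hence the left side is at most $e^{-\Phi}\varepsilon_t$ in absolute value, and so is its integral, $m_{t+1}-m_t$. Therefore
\begin{equation}\label{e:sup}
\sup_y|f_{t+1}(y)-m_{t+1}\pi(y)|\le e^{-\Phi}(1+\|\pi\|_\infty)\,\varepsilon_t\to0 .
\end{equation}
Finally, (\ref{e:inv}) gives $\pi(x_0)=\int f_t(y)\pi(y)\ud y\le m_t\|\pi\|_\infty$, so $m_t$ is bounded away from zero. Dividing (\ref{e:l1}) by $m_t$ and (\ref{e:sup}) by $m_{t+1}$, and recalling (\ref{e:mu}), proves both assertions.
\end{proof}

\section{Boundedness of the Target}\label{a:bounded}

This appendix is needed only to drop the boundedness hypothesis of the original theorem. It uses the classical device of adding a variable. Let $\lambda:=\sqrt{-2\Phi}$ and define $h(x,r):=\pi(x)e^{\lambda r}$ on $\R^{d+1}$. The Laplacian of $h$ is $2(\phi-\Phi)h\ge0$, so $h$ is subharmonic, and $h(x,0)$ is at most the average of $h$ over the unit ball about $(x,0)$. That ball lies in $\R^d\times[-1,1]$. Writing $v$ for its volume, we have for every $x$
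\[
\pi(x)=h(x,0)\le\frac1v\int_{-1}^1\!\int_{\R^d}\pi(y)\,e^{\lambda r}\ud y\ud r\le\frac{2e^{\lambda}}{v}.
\]

\end{document}
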